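# Tight Round–Sample Tradeoffs for Learning Product Distributions with Local Privacy or Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamath, Li, Singhal and Ullman privately learn a product distribution on $\{0,1\}^d$ in total variation distance from $\tilde O(d)$ samples. Their algorithm releases about $\log d$ adaptively chosen noisy sums over disjoint blocks of samples. We determine how far algorithms of this form can be improved. For constant privacy and small constant error, the optimal sample complexity with $r$ rounds under concentrated differential privacy is $\Theta(d^{1+1/(2^{r+1}-2)})$. The lower bound allows arbitrary features and arbitrary data-independent noise. Under pure local differential privacy the answer is $\Theta(d^{2+1/(2^r-1)})$, even if users may speak in every round.

In both models, reaching the optimal sample size takes $\log_2\log_2 d\pm O(1)$ rounds. For privacy parameter $\varepsilon\le 1$ and error below an absolute constant, our bounds are tight up to universal constants in all parameters, including $r$. The matching protocol also removes every logarithmic factor from the original sample bound.

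## 1 Introduction

Learning a product distribution over $\{0,1\}^d$ is among the simplest tasks in high-dimensional statistics. Without privacy, one averages $O(d)$ samples and obtains a distribution within small total variation (TV) distance of the truth. Under differential privacy [DMNS06], the obstacle is that TV distance demands a different precision in each coordinate, and that precision is unknown.

> *Example:* Half of the attributes are fair coins, and each of the others appears in about one record out of $d$. The coins must be estimated to within about $1/\sqrt d$, and the rare attributes to within about $1/d$. If we knew which were which, we could rescale them and release one noisy mean of $\tilde O(d)$ samples. Treating all attributes alike takes $d^{3/2}$ samples.

Kamath, Li, Singhal and Ullman [KLSU19] overcame this obstacle with *recursive private preconditioning*. Their algorithm releases a noisy mean, sets aside the frequent attributes, and repeats on a fresh block of samples with less noise. It uses about $\log d$ rounds and $\tilde O(d)$ samples.

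Because it only needs noisy sums, this algorithm can be run by an aggregation service that never hands the records to the analyst. In that setting, as in the local model, each round is a new collection of data. It is therefore natural to ask whether the recursion is needed. A single sum of well-chosen nonlinear features might conceivably do as well.

We show that it cannot, and we find the value of each additional round.

- We prove lower bounds for every number of rounds, both for noisy sums over disjoint blocks and for pure local privacy. For each fixed $r$, and constant accuracy and privacy, $r+1$ rounds beat $r$ rounds by a polynomial factor in $d$.
- We give a linear-time protocol that matches the lower bounds up to universal constants. It needs exponentially fewer rounds than the algorithm of [KLSU19].

### 1.1 Our Results

An *$\alpha$-learner* receives samples from an arbitrary product distribution on $\{0,1\}^d$. With probability at least $9/10$, it outputs a product distribution within TV distance $\alpha$. Throughout, $d,r\ge1$ are integers, $0<\varepsilon\le1$, and $0<\alpha\le\alpha_0$ for a small absolute constant $\alpha_0$. Both tradeoffs are governed by the quantity

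$$
W_r=\frac{d^2}{\alpha^2}+d\left(\frac d\alpha\right)^{1+\theta_r},\qquad\text{where }\theta_r=\frac1{2^r-1}.
$$

The constants hidden in Theorems 1.1, 1.2 and 1.4 do not depend on $d,r,\alpha$ or $\varepsilon$.

#### 1.1.1 Learning with Additive Noise

In each round of an *additive-noise protocol*, the analyst chooses a fresh block of samples, a feature map of any dimension, and a noise distribution. She sees the sum of the features plus the noise (Definition 2.2). The product-distribution algorithm of [KLSU19] has this form and satisfies zero-concentrated differential privacy (zCDP).

**Theorem 1.1.** *The optimal sample complexity of an $r$-round additive-noise $\alpha$-learner satisfying $\frac{\varepsilon^2}2$-zCDP is*

$$
n=\Theta\left(\frac d{\alpha^2}+\frac{\sqrt{W_r}}{\varepsilon}\right).
$$

*The lower bound also holds under $(\varepsilon,\delta)$-differential privacy with $\delta\le1/n$.*

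For $r=1$ the second term is of order $d^{3/2}/(\alpha\varepsilon)$, which is the cost of adding spherical noise to the empirical mean. So in one round, no choice of features or noise improves on that baseline by more than a constant factor.

#### 1.1.2 Learning with Local Privacy

In the local model, each user holds one sample and randomizes her own messages (Definition 2.3).

**Theorem 1.2.** *The optimal sample complexity of an $r$-round $\alpha$-learner satisfying pure $\varepsilon$-local differential privacy is*

$$
n=\Theta\left(\frac{W_r}{\varepsilon^2}\right).
$$

*The lower bound allows every user to speak in every round. The upper bound uses public randomness, and each user sends a single bit.*

For constant $\alpha$ and $\varepsilon$, the two theorems give the following orders of growth.

| Rounds | 1 | 2 | 3 | $r$ | unlimited |
|---|---|---|---|---|---|
| Additive noise | $d^{3/2}$ | $d^{7/6}$ | $d^{15/14}$ | $d^{1+\theta_r/2}$ | $d$ |
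| Local | $d^3$ | $d^{7/3}$ | $d^{15/7}$ | $d^{2+\theta_r}$ | $d^2$ |

Since $d^{\theta_r}=O(1)$ exactly when $2^r=\Omega(\log d)$, we obtain the round complexity up to an additive constant.

**Corollary 1.3.** *Fix $\alpha$, $\varepsilon$ and a sufficiently large constant $C$. The fewest rounds with which a $\frac{\varepsilon^2}{2}$-zCDP additive-noise protocol can $\alpha$-learn from $Cd$ samples is $\log_2\log_2d\pm O(1)$. The same holds for $\varepsilon$-local protocols with $Cd^2$ samples.*

#### 1.1.3 Unrestricted Algorithms

With enough rounds, our protocol is optimal among all zCDP algorithms. This removes the logarithmic factors from [KLSU19, Theorem 1.3].

**Theorem 1.4.** *The optimal sample complexity of a $\frac{\varepsilon^2}2$-zCDP $\alpha$-learner is $\Theta\left(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}\right)$. It is attained with $O(nd)$ arithmetic operations.*

The round lower bounds do not apply to a trusted curator who may compute arbitrary functions of the data. Theorem 1.1 also assumes that different rounds use disjoint blocks. We leave open whether reusing samples across noisy sums can help when $r\ge2$.

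### 1.2 Techniques

#### 1.2.1 The Lower Bound

Let $p$ be the mean vector. To each round we attach *precisions* $A_1,\dots,A_d$, so that the round cannot detect a change in $p_j$ much smaller than $A_j^{-1/2}$. Privacy limits them by an inequality

$$
\sum_jp_j(1-p_j)A_j\le B,
$$

where $B\approx n^2\varepsilon^2$ for additive noise and $B\approx n\varepsilon^2$ in the local model.

**First Attempt: The Budget Alone.** Taking every $p_j$ near $1/2$ gives $B\gtrsim d^2/\alpha^2$. This says nothing about rounds. Rare coordinates do not seem to help either, because the inequality lets a protocol measure them very precisely at little cost.

**Hiding Rare Coordinates Among Frequent Ones.** In both of our models, $A_j$ does not depend on $p_j$ once the past transcript is fixed. The protocol must commit to a precision before it knows what that precision costs.

Suppose the past rounds cannot distinguish $p_j=0$ from $p_j=u$, and many coordinates really have mean $u$. Those coordinates force $A_j\lesssim B/(du)$, and the same limit then applies to the coordinates with mean $0$. After one more round, the protocol still cannot distinguish $0$ from about $\sqrt{ud/B}$. Starting from a constant $u$, the resolution after $r$ rounds is $(d/B)^{1-2^{-r}}$. Learning in TV distance needs resolution $\alpha/d$, which gives the second term of $W_r$.

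#### 1.2.2 The Protocol

**Tilting in Place of Clamping.** Our protocol follows the same recurrence, rescaling each coordinate by its current estimate. Clamping the rescaled samples would introduce a bias, and suppressing that bias costs logarithmic factors. We instead weight each sample $x$ by $e^{-\langle\lambda,x\rangle}$. The weighted features are bounded, and the weighted distribution is again a product. Its bias can therefore be undone exactly, one coordinate at a time.

### 1.3 Additional Related Work

*Private Learning of Product Distributions.* The closest work is [KLSU19], from which we take the problem and the idea of adaptive rescaling. Nearly optimal sample complexity under pure central privacy was obtained in [BKSW19], and in polynomial time in [Sin24]. These upper bounds all contain logarithmic factors. Lower bounds of order $d/(\alpha\varepsilon)$ for closely related problems appear in [KLSU19, ASZ21, KMS22]. Our Proposition 4.6 is of this known type and is included for completeness.

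*Interaction in the Local Model.* For estimating the mean in Euclidean norm, one round achieves $O(d^2/(\alpha\varepsilon)^2)$ samples, and interaction does not help [DJW18, DR19, ACST23]. Inequalities resembling our budget underlie these results and the Fisher information bounds of [BCÖ20]. Interaction is known to help for other problems [KLN+11, DF19, JMNR19]. Gopi et al. [GKK+20] select among $k$ hypotheses with $\tilde O(k^{1+\theta_r})$ samples in $r$ rounds, and prove a corresponding round lower bound for comparison-based selection. Theorem 1.2 constrains all pure local protocols.

*Sources of Techniques.* The square-root recurrence, and the use of one hypothesis per round, also occur for batched bandits [PRCS16, GHRZ19]. Replacing one user's sample at a time, as in Lemma 4.3, is in the spirit of [CU21]. Exponential reweighting that preserves independence was used for independent component analysis in [AGNR15]. Our local randomizer is a one-bit form of the one in [DJW18].

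## 2 Preliminaries

For $p\in[0,1]^d$, let $P_p$ be the product distribution with mean $p$. Two datasets are *neighbors* if they differ in one record.

**Definition 2.1** ([DMNS06, BS16]). An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(X)\in S]\le e^\varepsilon\Pr[M(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$. It is *$\rho$-zCDP* if, for all neighbors and all $a>1$, the order-$a$ Rényi divergence between $M(X)$ and $M(X')$ is at most $\rho a$.

We use *$\varepsilon$-private* to mean either $\frac{\varepsilon^2}2$-zCDP, in which case we put $\delta=0$, or $(\varepsilon,\delta)$-DP with $\delta\le1/n$. Here $n$ is the total number of samples.

**Definition 2.2** (Additive-noise protocol). In each round, based on the previous releases, the analyst chooses:

- a set $S$ of samples not used before;
- maps $\phi_i:\{0,1\}^d\to\mathbb R^m$ for $i\in S$, with $m$ arbitrary;
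- a distribution on $\mathbb R^m$, from which a fresh noise vector $Z$ is drawn.

She receives $\sum_{i\in S}\phi_i(X_i)+Z$. For every past, this release must be $\varepsilon$-private, in the same sense in all rounds.

Each sample enters only one release, so the whole protocol is $\varepsilon$-private.

**Definition 2.3** (Local protocol). User $i$ holds $X_i$. In each round, all users simultaneously send messages from a countable set. A message may depend on the user's sample, her private coins, and all messages of earlier rounds. The protocol is *$\varepsilon$-local* if the full transcript is $(\varepsilon,0)$-DP.

In both models the output is computed from the transcript. Public coins are allowed, and privacy must hold for each value of them.

**From Parameters to Distributions.** Given the true mean $p$, define

$$
m_j=\min(p_j,1-p_j),\qquad\Phi_\tau(q)=\sum_{j=1}^d\frac{(q_j-p_j)^2}{m_j+\tau}.
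$$

**Lemma 2.4.** $d_{\rm TV}(P_p,P_q)\le3\sqrt{\Phi_{1/d}(q)}$.

*Proof.* Let $S=\Phi_{1/d}(q)$. On the coordinates with $m_j\le1/d$, the TV distance is at most $\sum|q_j-p_j|\le\sqrt{2S}$ by Cauchy–Schwarz. On the others, $p_j(1-p_j)\ge(m_j+1/d)/4$. Their KL divergence is thus at most $\sum(q_j-p_j)^2/(p_j(1-p_j))\le4S$, and Pinsker's inequality gives TV distance at most $\sqrt{2S}$. Add the two bounds. ∎

**Lemma 2.5** ([KLSU19, Lemma 6.4]). *There is an absolute constant $C_1$ such that, if $p\in[\frac13,\frac23]^d$ and $d_{\rm TV}(P_p,P_q)\le\alpha\le\alpha_0$, then $\|p-q\|_2\le C_1\alpha$.*

**Derivatives.** Let $h$ map $\{0,1\}^d$ into a Hilbert space. The function $p\mapsto\mathbb E_{P_p}h$ is affine in each coordinate. Its partial derivative in $p_j$, written $D_jh(p)$, therefore does not depend on $p_j$.

**Lemma 2.6.** $\sum_jp_j(1-p_j)\|D_jh(p)\|^2\le\mathbb E_{P_p}\|h\|^2$.

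*Proof.* The functions $(x_j-p_j)/\sqrt{p_j(1-p_j)}$, for $0<p_j<1$, are orthonormal under $P_p$. The coefficient of $h$ on the $j$th one is $\sqrt{p_j(1-p_j)}\,D_jh(p)$. Apply Bessel's inequality. ∎

## 3 Learning Product Distributions in Few Rounds

This section proves the upper bounds. The two models share one protocol and differ only in how they estimate the mean of a bounded feature map.

### 3.1 Private Means of Bounded Features

**Lemma 3.1.** *Let $\phi:\{0,1\}^d\to\mathbb R^m$ satisfy $\|\phi(x)\|_2\le1$. One round on $N$ fresh samples yields $y=\frac1N\sum_i\phi(X_i)+\xi$, where $\mathbb E\xi_j^2\le\sigma^2$ for every $j$. We can take $\sigma^2=4/(N\varepsilon)^2$ with additive noise under $\frac{\varepsilon^2}{2}$-zCDP, and $\sigma^2=8/(N\varepsilon^2)$ in the local model.*

*Proof.* The sum has $\ell_2$-sensitivity at most $2$, so adding $\mathcal N(0,4\varepsilon^{-2}I)$ gives $\frac{\varepsilon^2}2$-zCDP [BS16].

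In the local model, let the $G_i\sim\mathcal N(0,I)$ be independent and public, and let $v_i=\phi(X_i)$. User $i$ sends $Y_i\in\{\pm1\}$ with mean $\tanh(\varepsilon/2)\|v_i\|_2\,\mathrm{sign}\langle G_i,v_i\rangle$. This message is $(\varepsilon,0)$-DP. Given $X_i$, the vector $\sqrt{\pi/2}\coth(\varepsilon/2)Y_iG_i$ has mean $v_i$. Each of its coordinates has second moment $\frac\pi2\coth^2(\varepsilon/2)\le8/\varepsilon^2$. Let $y$ be the average of these vectors. ∎

### 3.2 One Round of Tilting

> **Algorithm 1:** $\mathrm{Tilt}(q,\tau,N)$
>
> **Input:** An estimate $q\in[0,1]^d$, a scale $\tau\ge1/d$, and $N$ fresh samples.
>
> **Output:** A new estimate $q'$.
>
> 1. For each $j$ with $q_j>1/2$, complement coordinate $j$ of the samples and replace $q_j$ by $1-q_j$.
> 2. Let $w_j=q_j+\tau$ and $\lambda_j=1/(3dw_j)$. Define $\phi(x)=e^{-\langle\lambda,x\rangle}(1,\sqrt{\lambda_1}x_1,\dots,\sqrt{\lambda_d}x_d)$.
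> 3. Obtain $y=(y_0,\dots,y_d)$ from Lemma 3.1. If $y_0<1/4$, return an arbitrary estimate.
> 4. Let $z_j$ be the point of $[0,1]$ nearest to $y_j/(\sqrt{\lambda_j}\,y_0)$. Let $q'_j=\psi_j(z_j)$, where $\psi_j(z)=ze^{\lambda_j}/(1-z+ze^{\lambda_j})$.
> 5. Undo the complementations and return $q'$.

With $s=\langle\lambda,x\rangle$ we have $\|\phi(x)\|_2^2=e^{-2s}(1+s)\le1$. So the round is private for every dataset and every $q$.

**Lemma 3.2.** *Suppose $\tau\ge1/d$ and $\Phi_\tau(q)\le d\tau$. For all $0<\tau'\le\tau$ and $b>0$,*

$$
\Pr[\Phi_{\tau'}(q')>b]\le C\left(\frac1N+\sigma^2\right)+\frac Cb\left(\frac dN+\frac{d^2\tau\sigma^2}{\tau'}\right),
$$

*where $C$ is an absolute constant.*

*Proof.* Complementation preserves $m_j$ and $\Phi$, so assume that every $q_j\le1/2$. Put $e_j=|q_j-p_j|$ and $\rho_j=e_j^2/(\tau(m_j+\tau))$. The hypothesis says $\sum_j\rho_j\le d$. We first show that the weights are neither too small nor too large:

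$$
\sum_j\lambda_jp_j\le1,\qquad\sum_j\frac{w_j}{m_j+\tau}\le2d.\tag{1}
$$

Since $\tau\le w_j$ and $m_j+\tau\le w_j+e_j$, we have $(e_j/w_j)^2\le\rho_j(1+e_j/w_j)$. Hence $e_j/w_j\le1+\rho_j$, and so $p_j/w_j\le2+\rho_j$. Summing gives the first bound. For the second, $w_j\le m_j+e_j+\tau\le(1+\sqrt{\rho_j})(m_j+\tau)$, and $\sum_j\sqrt{\rho_j}\le d$.

Let $\zeta=\mathbb E\,e^{-\langle\lambda,X\rangle}$. By Jensen's inequality and (1), $\zeta\ge1/e$. Chebyshev's inequality then gives $\Pr[y_0<1/4]=O(1/N+\sigma^2)$.

Reweighting $P_p$ by $e^{-\langle\lambda,x\rangle}/\zeta$ gives the product distribution with means

$$
\tilde p_j=\frac{p_je^{-\lambda_j}}{1-p_j+p_je^{-\lambda_j}},
$$

and $\psi_j(\tilde p_j)=p_j$. Because $\lambda_j\le1/3$, the map $\psi_j$ is $2$-Lipschitz on $[0,1]$ and $\tilde p_j(1-\tilde p_j)\le2m_j$. So when $y_0\ge1/4$ we have $|q_j'-p_j|\le8|V_j|$, where

$$
V_j=\frac{y_j}{\sqrt{\lambda_j}}-\tilde p_jy_0=\frac1N\sum_ie^{-\langle\lambda,X_i\rangle}(X_{ij}-\tilde p_j)+\frac{\xi_j}{\sqrt{\lambda_j}}-\tilde p_j\xi_0 .
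$$

The terms of the sum over $i$ have mean zero and variance at most $\zeta\tilde p_j(1-\tilde p_j)\le2m_j$. Therefore

$$
\mathbb EV_j^2\le\frac{6m_j}N+12dw_j\sigma^2.
$$

Using $(m_j+\tau)/(m_j+\tau')\le\tau/\tau'$ and (1), we get

$$
\mathbb E\left[\Phi_{\tau'}(q')\mathbf 1_{y_0\ge1/4}\right]\le64\left(\frac{6d}N+\frac{24d^2\tau\sigma^2}{\tau'}\right).
$$

Markov's inequality finishes the proof. ∎

### 3.3 Putting It All Together

*Proof of the upper bounds in Theorems 1.1, 1.2 and 1.4.* Let $r^*$ be the least integer with $2^{r^*}-1\ge\log_2(d/\alpha)$. Then $W_{r^*}\le3d^2/\alpha^2\le 3W_r$ for every $r$. We may thus assume $r\le r^*$, so that $2^r\le2d/\alpha$. The case $r=r^*$ gives the upper bound in Theorem 1.4.

Let $K$ be a large constant. Set $N=K(d/\alpha^2+\sqrt{W_r}/\varepsilon)$ for additive noise, and $N=KW_r/\varepsilon^2$ in the local model. Write $\Lambda=W_r/d$, and write $k=r-t$ when discussing round $t$. Round $t$ uses $n_t=\lceil N/2^k\rceil$ samples, for a total of $O(N)$. In both models, Lemma 3.1 gives

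$$
\frac1{n_t}\le\frac{2^k\alpha^2}{Kd},\qquad\sigma_t^2\le\frac{8\cdot4^k}{Kd\Lambda}.\tag{2}
$$

For $0\le t<r$, define the decreasing scales

$$
\tau_t=8^{r-t+1}\max\left(\Lambda^{2^{-t}-1},\frac1d\right).
$$

Since $\Lambda\ge d/\alpha^2$ and $\Lambda^{1-2^{-r}}\ge d/\alpha$, they satisfy

$$
\tau_0\ge1,\qquad\frac{\tau_t^2}{\tau_{t-1}}\ge\frac{8^k}\Lambda\quad(1\le t<r),\qquad\frac{\tau_{r-1}}\Lambda\le\frac{64\alpha^2}{d^2}.\tag{3}
$$

Start from $q^{(0)}=(\frac12,\dots,\frac12)$, let $q^{(t)}=\mathrm{Tilt}(q^{(t-1)},\tau_{t-1},n_t)$, and output $q^{(r)}$. Each round takes $O(n_td)$ operations.

Say that round $t<r$ *succeeds* if $\Phi_{\tau_t}(q^{(t)})\le d\tau_t$. This inequality holds for $t=0$ because $\tau_0\ge1$. Say that round $r$ succeeds if $\Phi_{1/d}(q^{(r)})\le\alpha^2/9$. We apply Lemma 3.2 to each round, conditioned on the success of the earlier ones.

The first terms of the lemma sum to $O(1/K)$, by (2) and $2^r\le2d/\alpha$. For $t<r$, by (2) and (3), the second term is

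$$
C\left(\frac1{n_t\tau_t}+\frac{d\tau_{t-1}\sigma_t^2}{\tau_t^2}\right)\le\frac{9C}{K2^k}.
$$

For $t=r$ it is

$$
\frac{9C}{\alpha^2}\left(\frac d{n_r}+d^3\tau_{r-1}\sigma_r^2\right)\le\frac{9C(1+512)}K.
$$

The total failure probability is $O(1/K)$, which is at most $1/10$ for large $K$. On success, Lemma 2.4 gives TV error at most $\alpha$. ∎

## 4 Lower Bounds for Learning in Few Rounds

We first show that both models limit the precision of a round. We then show that any protocol with such a limit makes slow progress. Each argument uses only the success probability averaged over a prior on $p$, so we may fix the public coins.

### 4.1 The Budget of a Round

**Definition 4.1.** A protocol has *budget $B$* if, for every round and every possible transcript of the earlier rounds, there are functions $A_1,\dots,A_d:[0,1]^d\to[0,\infty)$ with three properties.

1. $A_j(p)$ does not depend on $p_j$.
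2. $\sum_jp_j(1-p_j)A_j(p)\le B$ for all $p$.
3. If $p$ and $p'$ differ only in coordinate $j$, then the conditional laws of this round's messages under $p$ and $p'$ are within TV distance $|p_j-p_j'|\left(\sqrt{A_j(p)}+2\right)$.

The additive $2$ absorbs the effect of $\delta$. For a randomized map $R$, write $R(P)$ for the law of $R(X)$ when $X\sim P$.

**Lemma 4.2.** *Let $R$ be an $\varepsilon$-private algorithm on a single record. There is a Hilbert-valued function $h$ with $\|h(x)\|^2\le3\varepsilon^2$ such that, for all distributions $P,Q$,*

$$
d_{\rm TV}(R(P),R(Q))\le\|\mathbb E_Ph-\mathbb E_Qh\|+2\delta.
$$

*Proof.* Let $\nu$ be the law of $R(0)$. We take $h(x)=g_x-1\in L^2(\nu)$ for a suitable $g_x$.

Under zCDP, let $g_x$ be the density of $R(x)$ with respect to $\nu$. The order-$2$ Rényi bound gives $\|h(x)\|^2\le e^{\varepsilon^2}-1\le3\varepsilon^2$.

Under $(\varepsilon,\delta)$-DP, let $g_x$ be the density of the absolutely continuous part of $R(x)$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $\|h(x)\|^2\le(e^\varepsilon-1)^2\le3\varepsilon^2$. The measures $(R(x)-e^\varepsilon\nu)_+$ and $(e^{-\varepsilon}\nu-R(x))_+$ each have mass at most $\delta$, so $\|R(x)-g_x\nu\|_1\le2\delta$.

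In both cases the claim follows from the triangle inequality and $\|\cdot\|_{L^1(\nu)}\le\|\cdot\|_{L^2(\nu)}$. ∎

**Lemma 4.3.** *An $\varepsilon$-private additive-noise protocol on $n$ samples has budget $3n^2\varepsilon^2$.*

*Proof.* Fix a round and its past. For $i\in S$, the map $R_i(x)=\phi_i(x)+Z$ is $\varepsilon$-private, since it is a translate of the release with all other records set to $0$. Let $h_i$ be given by Lemma 4.2, and put

$$
A_j(p)=\Big(\sum_{i\in S}\|D_jh_i(p)\|\Big)^2.\tag{4}
$$

The functions $h_i$ do not depend on $p$, so property 1 holds. Property 2 follows from Cauchy–Schwarz and Lemma 2.6.

For property 3, note that the samples in $S$ are independent of the past. Change their laws from $P_p$ to $P_{p'}$ one at a time. The release is $R_i(X_i)$ plus an independent vector, so the $i$th change moves its law by at most $d_{\rm TV}(R_i(P_p),R_i(P_{p'}))$.

The measure $R_i(P_p)$ is affine in $p_j$. This distance therefore equals $|p_j-p'_j|$ times the distance between the cases $p_j=1$ and $p_j=0$. By Lemma 4.2, the latter is at most $\|D_jh_i(p)\|+2\delta$. Sum over $i$ and use $n\delta\le1$. ∎

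In the local model, earlier messages change the conditional law of a user's sample, which need no longer be a product. We avoid that conditional law by working with the likelihood of all her messages so far.

**Lemma 4.4.** *An $\varepsilon$-local protocol on $n$ users has budget $6000n\varepsilon^2$.*

*Proof.* By pure privacy, the same transcripts have positive probability for all inputs. Fix such a transcript $T_{\le t}$ of the first $t$ rounds. Its probability on input $(x_1,\dots,x_n)$ is a product of one factor per user. Normalizing by the all-zero input, we can write

$$
\Pr[T_{\le t}\mid x_1,\dots,x_n]=\Pr[T_{\le t}\mid0,\dots,0]\prod_iL_i^t(x_i),\tag{5}
$$

where $L_i^t(0)=1$ and $L_i^0\equiv1$. Privacy gives $L_i^t(x)\in[e^{-\varepsilon},e^\varepsilon]$.

Let $\ell_i^t(p)=\mathbb E_{P_p}L_i^t$ and $b_{ij}^t=D_jL_i^t(p)$. Applying Lemma 2.6 to $L_i^t-1$ gives, for every transcript,

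$$
\sum_jp_j(1-p_j)(b_{ij}^t)^2\le3\varepsilon^2.\tag{6}
$$

Now fix the past $T_{<t}$. Let $\nu_i$ be the conditional law of user $i$'s next message when her sample is $0$. By (5), the round-$t$ messages are conditionally independent under $p$, and message $i$ has density

$$
f_i=\ell_i^t(p)/\ell_i^{t-1}(p)\ge e^{-2}
$$

with respect to $\nu_i$. Define

$$
a_{ij}=\mathbb E_{\nu_i}(b_{ij}^t)^2,\qquad A_j=2000\sum_ia_{ij}.
$$

Neither $\nu_i$ nor $b_{ij}^t$ depends on $p_j$, so property 1 holds. Property 2 follows from (6).

For property 3, we have $\mathbb E_{\nu_i}L_i^t(x)=L_i^{t-1}(x)$ for every $x$. Hence $|b_{ij}^{t-1}|=|\mathbb E_{\nu_i}b_{ij}^t|\le\sqrt{a_{ij}}$. The quotient rule gives, for every value of $p_j$,

$$
\left\|\frac{\partial f_i}{\partial p_j}\right\|_{L^2(\nu_i)}\le e\sqrt{a_{ij}}+e^3|b_{ij}^{t-1}|\le23\sqrt{a_{ij}}.
$$

The $\chi^2$-divergence between the laws of message $i$ under $p$ and $p'$ is thus at most

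$$
23^2e^2(p_j-p_j')^2a_{ij}\le4000(p_j-p'_j)^2a_{ij}.
$$

This also bounds the KL divergence, which adds over users. Pinsker's inequality gives TV distance at most $|p_j-p_j'|\sqrt{A_j}$. ∎

### 4.2 Few Rounds Require a Large Budget

**Proposition 4.5.** *Let $\alpha\le1/800$ and $\Gamma=\left(\frac d{12800\alpha}\right)^{1+\theta_r}$, and suppose $\Gamma^{2^{-r}}>32$. Every $r$-round $\alpha$-learner with budget $B$ has $B>d\Gamma/200$.*

*Proof.* Suppose that $B\le d\Gamma/200$.

**The prior.** For $0\le t\le r$, define the levels

$$
u_t=\frac{\Gamma^{2^{-t}-1}}{32^{r-t+1}}.
$$

We have $u_{t-1}/u_t=\Gamma^{2^{-t}}/32>1$, so $\frac12>u_0>\dots>u_r$. Writing $k=r-t$, we also have

$$
u_r=\frac{400\alpha}d,\qquad u_t\le32^{-k-1},\qquad\frac{u_t^2}{u_{t-1}}=\frac1{32^k\,\Gamma}.\tag{7}
$$

Draw the coordinates of $p$ independently. Each equals $u_t$ with probability $\frac132^{-(r-t)}$, for $0\le t\le r$. It equals $0$ with the remaining probability, which exceeds $1/3$.

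Let $J$ be an independent uniform coordinate. Let $\mathbb P_u^t$ be the law of $(J,p_{-J},T_{\le t})$ given $p_J=u$, and write $\mathbb E_u$ for the corresponding expectation. Define

$$
\Delta_t=\max_{t\le s\le r}d_{\rm TV}\left(\mathbb P_{u_s}^t,\mathbb P_0^t\right).
$$

The coordinates of $p$ are independent, so $\Delta_0=0$.

**One round.** Let $A$ be the value of $A_J(p)$ in round $t$. By property 1, $A$ is a function of $(J,p_{-J},T_{<t})$ alone. By property 2, $\mathbb E[p_J(1-p_J)A]\le B/d$. The event $p_J=u_{t-1}$ has probability $2^{-k}/6$, so

$$
\mathbb E_{u_{t-1}}A\le\frac{12\cdot2^kB}{d\,u_{t-1}}.\tag{8}
$$

Let $F=\min(1,u_t\sqrt A)$. This is a $[0,1]$-valued function of $(J,p_{-J},T_{<t})$. Its expectations under $p_J=0$ and $p_J=u_{t-1}$ therefore differ by at most $\Delta_{t-1}$. By Jensen's inequality, (7) and (8),

$$
\mathbb E_0F\le\Delta_{t-1}+u_t\sqrt{\mathbb E_{u_{t-1}}A}\le\Delta_{t-1}+4^{-k}\sqrt{\frac{12B}{d\Gamma}}\le\Delta_{t-1}+4^{-k-1}.
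$$

Now take any level $u_s$ with $s\ge t$. The distance between $\mathbb P_{u_s}^t$ and $\mathbb P_0^t$ is at most the distance between the pasts, plus the $\mathbb P_0$-expected distance between the conditional laws of round $t$. By property 3, this is at most $\Delta_{t-1}+\mathbb E_0F+2u_t$. Hence

$$
\Delta_t\le2\Delta_{t-1}+4^{-k-1}+2\cdot32^{-k-1}.
$$

Unrolling the recurrence gives

$$
\Delta_r\le\sum_{k\ge0}2^k\left(4^{-k-1}+2\cdot32^{-k-1}\right)=\frac12+\frac1{15}<0.58.
$$

**The learner's mistakes.** Write $u=u_r$, and let $P_q$ be the output. Consider the sets

$$
E_0=\{j:p_j=0,\ q_j\ge u/2\},\qquad E_1=\{j:p_j=u,\ q_j<u/2\}.
$$

Comparing $q_J$ with $u/2$ is a test between $\mathbb P_0^r$ and $\mathbb P_u^r$. Both hypotheses have prior probability at least $1/3$, so

$$
\Pr[J\in E_0\cup E_1]\ge\frac{1-\Delta_r}3>0.14.\tag{9}
$$

On the other hand, let $E$ be either set and let $a=|E|$. Consider the event that $x_j=0$ for all $j\in E$. Its probabilities under $P_p$ and $P_q$ differ by at least $(1-v)^a-(1-v-u/2)^a$, where $v=0$ for $E_0$ and $v=u/2$ for $E_1$. Since $du\le1/2$, this difference is at least $\frac{au}2(1-u)^d\ge au/4$.

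So whenever $d_{\rm TV}(P_p,P_q)\le\alpha$, each set has size at most $4\alpha/u=d/100$. It follows that $\Pr[J\in E_0\cup E_1]\le0.1+0.02$, contradicting (9). ∎

### 4.3 A Bound for Any Number of Rounds

**Proposition 4.6.** *Every $\alpha$-learner needs $n=\Omega(d/\alpha^2)$ samples. An $\varepsilon$-private one needs $n=\Omega(d/(\alpha\varepsilon))$. An $\varepsilon$-local one needs $n=\Omega(d^2/(\alpha\varepsilon)^2)$.*

*Proof.* Let $\mathbb M_p$ be the law of the output, and let $s_j(p)=\frac12\|\partial\mathbb M_p/\partial p_j\|_1$. We claim that for $p\in(0,1)^d$,

$$
\sum_jp_j(1-p_j)(s_j(p)-2)_+^2\le B,\tag{10}
$$

with $B=nd$, $B=3n^2\varepsilon^2$ and $B=6n\varepsilon^2$ in the three cases.

- *No privacy.* The Fisher information of the whole sample about $p_j$ is $n/(p_j(1-p_j))$, and it bounds $s_j^2$.
- *Central privacy.* Fix $p$. Let $R_i(x)$ be the output when $X_i=x$ and the other samples are drawn from $P_p$. Mixtures preserve privacy, so Lemma 4.2 provides functions $h_i$. The product rule gives $s_j\le\sum_i\|D_jh_i(p)\|+2n\delta$, with each $h_i$ held fixed. Then (10) follows from Cauchy–Schwarz and Lemma 2.6. Unlike in (4), the $h_i$ now depend on $p$, which is why Proposition 4.5 does not apply to general algorithms.
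- *Local privacy.* By (5), the derivative in $p_j$ of the transcript's log-likelihood is $\sum_ig_i$, where $g_i=b_{ij}^r/\ell_i^r$. Give each user a separate copy of $p$, and differentiate the identity that the total probability is $1$ in the copies of two users $i\ne i'$. This shows $\mathbb E[g_ig_{i'}]=0$. Hence $s_j^2\le\frac14\sum_i\mathbb Eg_i^2\le\frac{e^2}4\sum_i\mathbb E(b_{ij}^r)^2$, and (10) follows from (6).

Let $\gamma=100C_1\alpha/\sqrt d$, which is at most $1/10$ if $\alpha_0$ is small. Draw the $p_j$ independently and uniformly from $I=[\frac12-\gamma,\frac12]$. By Lemma 2.5, a successful output has $|q_j-p_j|\le\gamma/10$ for at least $99\%$ of the coordinates. So for a uniform coordinate $J$,

$$
\Pr[|q_J-p_J|\le\gamma/10]\ge0.89.
$$

If the samples were drawn with $p_J$ replaced by $1/2$, this probability would be at most $1/5$. The replacement changes the law of the output by at most $\int_Is_J\,dp_J$ in TV distance. By (10) and $p_j(1-p_j)\ge1/5$, this integral has expectation at most $\gamma(2+\sqrt{5B/d})$. Thus $\gamma\sqrt{5B/d}\ge0.49$, and $B=\Omega(d^2/\alpha^2)$. Substituting the three values of $B$ proves the proposition. ∎

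### 4.4 Putting It Together

*Proof of the lower bounds in Theorems 1.1, 1.2 and 1.4.* Proposition 4.6 gives the lower bound in Theorem 1.4. It also gives the term $d/\alpha^2$ in Theorem 1.1, and the contribution of the first term of $W_r$ in both models.

Since $\theta_r\le1$, the second term of $W_r$ is at most $12800^2\,d\Gamma$. There are two cases.

If $\Gamma^{2^{-r}}\le32$, then $\Gamma\le32\,\Gamma^{1-2^{-r}}=d/(400\alpha)$. The second term of $W_r$ is then at most a constant times the first, and we are done.

Otherwise Proposition 4.5 applies. With Lemma 4.3 it gives $n^2\varepsilon^2=\Omega(d\Gamma)$ for additive noise. With Lemma 4.4 it gives $n\varepsilon^2=\Omega(d\Gamma)$ in the local model. ∎

## References

[ACST23] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS 2023.

[AGNR15] J. Anderson, N. Goyal, A. Nandi, L. Rademacher. Heavy-tailed independent component analysis. FOCS 2015.

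[ASZ21] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.

[BCÖ20] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.

[BKSW19] M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS 2019.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

[DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS 2019.

[DJW18] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.

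[GHRZ19] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS 2019.

[GKK+20] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. COLT 2020.

[JMNR19] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.

[KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.

[KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019. arXiv:1805.00216.

[KMS22] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022. arXiv:2205.08532.

[PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

[Sin24] V. Singhal. A polynomial time, pure differentially private estimator for binary product distributions. ALT 2024.
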